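# Posterior Robustness to Outliers of Any Size: Contamination Models and a Threshold at $R^2=1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior is called robust if it agrees, in the limit, with the posterior obtained after deleting the outliers. Existing results of this kind require the outliers to tend to infinity. We show that this requirement can be dropped in the contamination model whose outlier component is unrelated to the regression, provided that this component is learned from the data. We construct a posterior that is robust to any $o(n)$ outliers, uniformly over their values. Under a fixed proportion of outliers from a distribution $F$, it is robust if and only if $F$ is singular, and it gives valid root-$n$ inference for every $F$. We also find the smallest asymptotic variance compatible with such robustness, and our posterior attains it. This variance equals that of an oracle who knows the outliers if and only if a harmonic mean of the sampling densities vanishes. For normal covariates, the condition is $R^2\ge 1/2$. Below this threshold, no procedure can match the oracle even against $\sqrt n$ outliers.

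## 1. Introduction

The aim of research on posterior robustness (O'Hagan, 1979) is a Bayesian analysis that behaves as though the outliers had been removed, although nobody has identified them. For the regression model
$$
y_i\sim f\{(y_i-x_i^\top\beta)/\sigma\}/\sigma,\qquad i=1,\dots,n, \tag{1}
$$
this has been achieved with log-regularly varying error densities (Desgagné, 2015; Gagnon et al., 2020; Hamura et al., 2022), while Student's $t$ errors fall short (Gagnon and Hayashi, 2023). Hamura et al. (2023) obtained it under milder tail conditions for the contamination model
$$
y_i\sim(1-s)\,\mathrm N(y_i\mid x_i^\top\beta,\sigma^2)+s f_1(y_i),\qquad i=1,\dots,n. \tag{2}
$$
Their key observation is that $f_1$, unlike the second component of Box and Tiao (1968), has no connection with the regression.

In all of these results, $n$ is fixed and the outliers diverge. Recent large-sample work also separates the outliers from the other data, either by letting them grow polynomially in $n$ (Han et al., 2026) or by assuming that they overlap little with the model (Fujisawa et al., 2026). However, diverging outliers are the ones most easily removed by hand. Default codes, copied entries and mismatched records can lie in the middle of the data.

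An informal calculation shows that heavy tails do not protect against such errors. Let $g_\theta(y\mid x)$ be the density (1) or (2), with $\theta=(\beta,\sigma)$, an intercept and symmetric unimodal errors. Suppose that the posterior from the clean data concentrates around $\theta^\circ$ at rate $n^{-1/2}$, and that $\lfloor\sqrt n\rfloor$ further responses are all recorded as $z$. Under the usual smoothness conditions, the posterior is multiplied by a factor proportional to
$$
\exp\{\sqrt n(\theta-\theta^\circ)^\top v+o_P(1)\},\qquad v=E\,\nabla_\theta\log g_{\theta^\circ}(z\mid x).
$$
Here $v\neq0$, because pulling the regression function toward the constant $z$ shrinks every residual. Thus a vanishing proportion of outliers moves the posterior by a fixed number of standard deviations.

In this paper, we ask whether the feature that distinguishes model (2), that outliers are unrelated to the regression, is enough by itself. We leave the outlier distribution unknown and construct a posterior that is robust to any $o(n)$ outliers of arbitrary values. It is also robust to any proportion below one of outliers that diverge, however slowly, or that pile up on a null set. We then prove that these results are sharp. A fixed proportion of outliers with an absolutely continuous part cannot be ignored, and no posterior that ignores even $\sqrt n$ outliers has a smaller asymptotic variance than ours.

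The resulting price of robustness is explicit, and it can be zero. It vanishes exactly when
$$
E\exp\{(y-x^\top\beta_0)^2/(2\sigma_0^2)\}=\infty\quad\text{for almost every }y, \tag{3}
$$
where $(\beta_0,\sigma_0)$ is the true parameter and the expectation is over the covariates. Rows whose regression value is far from $y$ rarely produce a clean response near $y$, so they act as controls from which the outliers near $y$ can be counted. Condition (3) says that there are enough such rows. For normal covariates, it holds if and only if the regression explains at least half of the variance.

It is known that a mixture component which does not depend on the covariates can be separated from a regression. See Hausman et al. (1998) for binary responses, Ekstrøm and Pipper (2019) for moment estimators, and Slawski et al. (2019) for mismatched records. Estimation rates are available for additive outliers independent of the covariates (d'Orsi et al., 2021) and for responses corrupted with knowledge of them (Diakonikolas et al., 2026). The trade-off between bias and variance under $\sqrt n$ outliers is studied by Rieder (1994) and, for Bayes procedures, by Li (2026). To our knowledge, none of these works contains the robustness property, the optimal variance or the threshold obtained here. Our construction borrows two ideas: slowly refined grouping of the data in semiparametric mixtures (Gassiat et al., 2018), and priors built from imaginary observations (Clogg et al., 1991; Huang et al., 2020).

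Section 2 defines the posterior and gives sufficient and necessary conditions for robustness. Section 3 evaluates the price of robustness in examples. The proofs are in the Supplementary Material, which follows the references.

## 2. Contamination Models and Robustness to Arbitrary Outliers

Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^p$, whose distribution is unknown. Split $\{1,\dots,n\}$ into a set $\mathcal K$ of $k\ge1$ clean observations and a set $\mathcal L$ of outliers. Write $\phi_\theta(y\mid x)=\mathrm N(y\mid x^\top\beta,\sigma^2)$ and $\phi=\phi_{\theta_0}$. For $i\in\mathcal K$, the responses are drawn independently from $\phi(\cdot\mid x_i)$.

The set $\mathcal L$ and the values $(y_i)_{i\in\mathcal L}$ form a *configuration*. It is arbitrary but non-random, and it may change with $n$. By conditioning, our results also cover random configurations that are independent of the covariates and errors. One example is *random contamination* $(s,F)$ with $0<s<1$, in which each response is independently replaced, with probability $s$, by a draw from $F$. This is model (2) with an unrestricted second component.

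To learn $F$, we partition $\mathbb R$ into intervals $B_1,\dots,B_J$ and record $N_{ij}=1(y_i\in B_j)$. For every $F$, the cell probabilities under random contamination have the form
$$
q_{\eta,j}(x)=w\,\phi_{\theta,j}(x)+\mu_j,\qquad \phi_{\theta,j}(x)=\int_{B_j}\phi_\theta(y\mid x)\,dy,
$$
where $\eta=(\theta,\mu)$, $\mu_j\ge0$ and $w=1-\sum_j\mu_j\ge0$. We use the proper prior proportional to $\pi(\theta)\prod_{i,j}q_{\eta,j}(x_i)^\lambda$ with $\lambda>0$, which does not involve the responses. Bayes' rule gives
$$
\Pi(d\eta\mid \boldsymbol y)\propto\pi(\theta)\prod_{i=1}^n\prod_{j=1}^Jq_{\eta,j}(x_i)^{N_{ij}+\lambda}\,d\eta. \tag{4}
$$
The prior adds a few imaginary outliers to every cell. They keep $\mu$ away from the boundary, and they do not bias $\theta$ because they too are unrelated to the covariates.

We assume the following throughout, with $p$ fixed and $n\to\infty$.

- **(A1)** The first coordinate of $x$ is $1$, $E\|x\|^4<\infty$, $Exx^\top$ is nonsingular, and $\mathrm{Var}(x^\top\beta_0)>0$.
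- **(A2)** The probability density $\pi$ is continuous and positive at $\theta_0$, and $\int(\|\beta\|^\rho+\sigma^\rho+\sigma^{-\rho})\pi(\theta)\,d\theta<\infty$ for some $\rho>0$.
- **(A3)** For each $R$, the largest length of a cell meeting $[-R,R]$ tends to zero. Also, $J\lambda\to0$ and $\log(1/\lambda)=o(\log n)$.

For (A3), one can cut $[-\log n,\log n]$ into $\lceil\log n\rceil^2$ equal cells, add the two tails, and take $\lambda=(\log n)^{-3}$. Nothing is tuned to the outliers.

Let $\Pi_{\boldsymbol y}$ be the marginal of (4) for $\theta$. Let $\Pi_{\mathcal K}$ be its counterpart computed from the clean rows with the same cells and $\lambda$. The *oracle posterior* $\Pi_{\rm or}$ has density proportional to $\pi(\theta)\prod_{i\in\mathcal K}\phi_\theta(y_i\mid x_i)$. We write $Q\approx Q'$ if the total variation distance between $Q$ and $Q'$ tends to zero in probability. The posterior is *robust* if $\Pi_{\boldsymbol y}\approx\Pi_{\mathcal K}$.

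Below, $E$ averages over $x$, and $E_0$ averages over a clean pair $(x,y)$. Let $\dot\ell=\nabla_\theta\log\phi_\theta|_{\theta_0}$ and $V_{\rm or}=(E_0\dot\ell\dot\ell^\top)^{-1}$. An *influence function* is a square-integrable $\psi(x,y)$ with $E_0\psi=0$ and $E_0\psi\dot\ell^\top=I$. For such $\psi$ and a positive definite $V$, put
$$
\mathrm N_{\mathcal K}(\psi,V)=\mathrm N\Big(\theta_0+\frac1k\sum_{i\in\mathcal K}\psi(x_i,y_i),\ \frac Vk\Big).
$$
This is the form that a regular, asymptotically normal posterior takes on clean data. In particular, the classical Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives $\Pi_{\rm or}\approx\mathrm N_{\mathcal K}(V_{\rm or}\dot\ell,V_{\rm or})$ as $k\to\infty$.

To describe the limit of (4), let $S=(\dot\ell^\top,1)^\top$ and $A=(I_{p+1},0)$. For $t\ge0$, define
$$
H(y,t)=\Big(E\frac1{\phi+t}\Big)^{-1},\qquad b(y,t)=E\frac{\phi S}{\phi+t},\qquad \Psi(x,y,t)=\frac{\phi S-H(y,t)b(y,t)}{\phi+t},
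$$
with $1/\infty=0$, and
$$
W(y,t)=E\{(\phi+t)\Psi\Psi^\top\}=E\frac{\phi^2SS^\top}{\phi+t}-H(y,t)\,b(y,t)b(y,t)^\top .
$$
For a nonnegative function $\gamma$, put $M(\gamma)=\int W(y,\gamma(y))\,dy$ and $V(\gamma)=AM(\gamma)^{-1}A^\top$. The inverse exists by Lemma 1(i) in the Supplementary Material.

The case $\gamma=0$ is the most important. There, $H(y)=H(y,0)$ is the harmonic mean of $\phi(y\mid x)$ over $x$, $b(y)=b(y,0)=E\,S(x,y)$, and
$$
M(0)=\mathrm{diag}(V_{\rm or}^{-1},1)-\int H(y)b(y)b(y)^\top dy. \tag{5}
$$
Let $V_*=V(0)$ and $\psi_*=AM(0)^{-1}\Psi(\cdot,\cdot,0)$. Since $E_0\{\Psi(\cdot,\cdot,0)S^\top\}=M(0)$, the function $\psi_*$ is an influence function, and its covariance is $V_*$. Condition (3) means that $H=0$ almost everywhere. In that case $\psi_*=V_{\rm or}\dot\ell$ and $V_*=V_{\rm or}$.

Finally, let $\nu_n=n^{-1}\sum_{i\in\mathcal L}\delta_{y_i}$. We call the outliers *asymptotically singular* if every vague limit point of $\nu_n$ is singular with respect to Lebesgue measure. The zero measure counts as singular.

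**Theorem 1.** *Suppose that $\liminf k/n>0$ and that the outliers are asymptotically singular. Then*
$$
\Pi_{\boldsymbol y}\approx\Pi_{\mathcal K}\approx\mathrm N_{\mathcal K}(\psi_*,V_*).
$$
*If (3) holds, then also $\Pi_{\boldsymbol y}\approx\Pi_{\rm or}$.*

The hypothesis holds for every sequence of configurations with $|\mathcal L|=o(n)$. Hence, for any $m_n=o(n)$, the expected total variation distance between $\Pi_{\boldsymbol y}$ and $\Pi_{\mathcal K}$ tends to zero uniformly over all configurations with at most $m_n$ outliers. The hypothesis also allows any proportion below one of outliers that diverge at any speed, or that take finitely many values.

The next theorem limits what any method can achieve. In it, $Q_n$ is an arbitrary distribution for $\theta$ computed from the data. It may even use $\theta_0$ and the distribution of $x$.

**Theorem 2.** *Let $\psi$ be an influence function and let $V$ be positive definite.*

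*(i) Suppose that $Q_n\approx\mathrm N_{\mathcal K}(\psi,V)$ for every sequence of configurations with $|\mathcal L|\le\sqrt n$. Then $E_0\psi\psi^\top\ge V_*$, with equality only if $\psi=\psi_*$. If $\psi=V_{\rm or}\dot\ell$, then (3) holds.*

*(ii) Suppose that $Q_n\approx\mathrm N_{\mathcal K}(\psi,V)$ under a fixed random contamination $(s,F)$, and let $F'$ be the density of the absolutely continuous part of $F$. Then $\psi=0$ almost everywhere on $\{(x,y):F'(y)>0\}$. If $\psi=\psi_*$ or $\psi=V_{\rm or}\dot\ell$, then $F$ is singular.*

Taking $F'>0$ in part (ii) shows that no such method is robust to a fixed proportion of arbitrary outliers. So $o(n)$ is the largest possible range. Combining the two theorems gives the following characterization.

**Corollary 1.** *Under a fixed random contamination $(s,F)$, the posterior (4) is robust if and only if $F$ is singular. Moreover, the following are equivalent:*

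*(a) condition (3) holds;*

*(b) some procedure satisfies $Q_n\approx\Pi_{\rm or}$ whenever $|\mathcal L|\le\sqrt n$;*

*(c) $\Pi_{\boldsymbol y}\approx\Pi_{\rm or}$ whenever $|\mathcal L|=o(n)$.*

When the outliers cannot be ignored, the posterior (4) widens by the correct amount.

**Theorem 3.** *(i) Suppose only that $\liminf k/n>0$. There are random vectors $\hat\theta_n$ and matrices $V_n$, with eigenvalues bounded away from $0$ and $\infty$, such that*
$$
\Pi_{\boldsymbol y}\approx\mathrm N(\hat\theta_n,V_n/k),\qquad \sqrt k\,V_n^{-1/2}(\hat\theta_n-\theta_0)\to\mathrm N(0,I)\ \text{ in distribution}.
$$
*Hence equal-tailed credible intervals for linear functions of $\theta$ have asymptotically exact coverage.*

*(ii) Under a fixed random contamination $(s,F)$, $V_n\to V(\gamma)$ in probability, where $\gamma=sF'/(1-s)$. If $F$ has a positive density, $(1-s)V(\gamma)^{-1}$ is the efficient information for $\theta$ when $(s,F)$ is unknown.*

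*(iii) There is a constant $C$ such that, for every sequence of configurations,*
$$
\Pi_{\boldsymbol y}\big(\min\{1,\|\theta-\theta_0\|\}>C\sqrt{nJ\log n}/k\big)\to0\quad\text{in probability}.
$$
*Conversely, let $k_n\to\infty$ and $k_n\le n/4$. No estimator has error $o_P(\min\{1,\sqrt n/k_n\})$ uniformly over configurations with $k\ge k_n$ and true parameters within distance one of $\theta_0$.*

With the cells suggested above, part (iii) shows that $\sqrt n$ clean observations are necessary and sufficient for consistency, up to a logarithmic factor.

Table 1 compares Theorem 1 with earlier results. The settings are not nested. The earlier theorems hold for fixed $n$ and allow outliers at any design points, whereas ours needs $n\to\infty$ and outliers unrelated to the covariates. Remark 1 in the Supplementary Material shows that the latter assumption cannot simply be removed.

**Table 1.** Conditions for posterior robustness.

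| | Sample size | Values of outliers | Number of outliers | Covariates |
|---|---|---|---|---|
| Gagnon et al. (2020) | fixed | diverging | $k\ge\lvert\mathcal L\rvert+2p-1$ | fixed |
| Hamura et al. (2022) | fixed | diverging | $k\ge\lvert\mathcal L\rvert+p$ | fixed |
| Hamura et al. (2023) | fixed | diverging | any, given a prior moment of $\sigma$ | fixed |
| Theorem 1 | $n\to\infty$ | arbitrary | $o(n)$ | unrelated to outliers |
| Theorem 1 | $n\to\infty$ | asymptotically singular | any proportion below one | unrelated to outliers |

## 3. Examples

First, let the non-constant covariates be jointly normal. Put
$$
\tau^2=\mathrm{Var}(x^\top\beta_0),\qquad R^2=\frac{\tau^2}{\tau^2+\sigma_0^2},\qquad \kappa=\max\{0,\,1-\tau^2/\sigma_0^2\}.
$$
By linear changes of variables, we may assume that $x=(1,z^\top)^\top$, $z\sim\mathrm N(0,I)$, $\sigma_0=1$ and $x^\top\beta_0=\tau z_1$.

If $\tau\ge1$, the expectation in (3) is infinite for every $y$. If $\tau<1$, it equals $\kappa^{-1/2}\exp\{y^2/(2\kappa)\}$, so that $H(y)=\kappa\,\mathrm N(y\mid0,\kappa)$. By Corollary 1, **the oracle posterior can be recovered under arbitrary $o(n)$ outliers if and only if $R^2\ge1/2$.**

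Now let $\tau<1$ and $e=y-\tau z_1$. Then
$$
S=(e,\ z^\top e,\ e^2-1,\ 1)^\top,\qquad b(y)=(y,\ -\tau,\ 0,\dots,0,\ y^2-\kappa,\ 1)^\top .
$$
By (5), the diagonal entries of $M(0)$ for the intercept and for $\sigma$ are $1-\kappa^2$ and $2(1-\kappa^3)$. Those for the slopes of $z_2,\dots,z_{p-1}$ equal $1$. The only nonzero off-diagonal entries link the slope of $z_1$ with the last coordinate, through the block
$$
\begin{pmatrix}1-\kappa\tau^2&\kappa\tau\\ \kappa\tau&1-\kappa\end{pmatrix}.
$$
Since $\tau^2=1-\kappa$, the Schur complement of its lower right entry is $1-\kappa$. Therefore
$$
V_*^{-1}=\mathrm{diag}\{1-\kappa^2,\ 1-\kappa,\ 1,\dots,1,\ 2(1-\kappa^3)\},\qquad V_{\rm or}^{-1}=\mathrm{diag}(1,\dots,1,2).
$$
Table 2 lists the resulting efficiencies. They are exact asymptotic values, not simulation results. By Theorem 2, they cannot be improved without losing robustness.

**Table 2.** Efficiency of the robust posterior relative to the oracle, for normal covariates.

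| $R^2$ | 0.1 | 0.2 | 0.3 | 0.4 | $\ge0.5$ |
|---|---|---|---|---|---|
| Length of the slope vector, $1-\kappa$ | 0.111 | 0.250 | 0.429 | 0.667 | 1 |
| Mean response, $1-\kappa^2$ | 0.210 | 0.438 | 0.673 | 0.889 | 1 |
| Error scale, $1-\kappa^3$ | 0.298 | 0.578 | 0.813 | 0.963 | 1 |
| Direction of the slope vector | 1 | 1 | 1 | 1 | 1 |

Next, consider other designs. If the covariates are bounded, (3) fails, and robustness always has a positive price. If $E\exp\{\varepsilon(x^\top\beta_0)^2\}=\infty$ for every $\varepsilon>0$, as for a Laplace or log-normal linear predictor, then (3) holds however weak the signal is. Thus, for outliers of arbitrary size, the tails that matter are those of the covariates.

---

# Supplementary Material

## S1. Basic Lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\mathbb E$ is expectation over the whole sample. For $g=(g_j(x))_{j=1}^J$, put $\|g\|_1=E\sum_j|g_j(x)|$. Write $\phi_j=\phi_{\theta_0,j}$ and $S_j(x)=\int_{B_j}\phi S\,dy$. Define
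$$
\alpha=\frac kn,\qquad\delta=J\lambda,\qquad\gamma_j=\frac{\nu_n(B_j)+\lambda}{\alpha},\qquad w^*=\frac\alpha{1+\delta},\qquad\mu_j^*=w^*\gamma_j .
$$
Then $w^*+\sum_j\mu_j^*=1$. Let $\eta^*=(\theta_0,\mu^*)$ and $q^*=q_{\eta^*}$, so that $q_j^*=w^*(\phi_j+\gamma_j)$. For large $n$, we have $\delta\le1$, $\gamma_j\ge\lambda$, $\mu_j^*\ge\lambda/2$ and $J\le1/\lambda=n^{o(1)}$.

The covariates of the outliers have the same distribution as the others. Hence
$$
\mathbb E\sum_{i,j}(N_{ij}+\lambda)g_j(x_i)=k\,E\sum_j(\phi_j+\gamma_j)g_j=n(1+\delta)\,E\sum_jq_j^*g_j. \tag{S1}
$$
We also use the fact that, for $r\le3$, every partial derivative of $\phi_\theta(\cdot\mid x)$ of order $r$ in $\theta$ has $L^1(dy)$ norm at most $C(\|x\|/\sigma)^r$.

The first lemma says that a change in the regression cannot be imitated by a change in the outlier distribution.

**Lemma 1.** *(i) Let $x'$ be an independent copy of $x$, and let $u\in\mathbb R^{p+2}$. Suppose that, for almost every $(x,x')$, the equality $\phi(y\mid x)u^\top S(x,y)=\phi(y\mid x')u^\top S(x',y)$ holds on a set of $y$ of positive Lebesgue measure. Then $u=0$.*

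*(ii) There is $c>0$ such that, for all large $n$, all $\theta$, all $v\ge0$ and all $h\in\mathbb R^J$,*
$$
E\sum_j|v\phi_{\theta,j}(x)-\phi_j(x)-h_j|\ge c\min\{1,\|\theta-\theta_0\|+|v-1|\}. \tag{S2}
$$
*Consequently, $E\sum_j|u^\top S_j(x)-h_j|\ge c\|u\|$ for all $u$ and $h$.*

*Proof.* (i) By analyticity, the equality holds for all $y$. If $x^\top\beta_0\ne x'^\top\beta_0$, the ratio $\phi(y\mid x)/\phi(y\mid x')$ is a non-constant exponential function of $y$. The polynomials $u^\top S(x,\cdot)$ and $u^\top S(x',\cdot)$ must then both vanish. By (A1), almost every $x$ belongs to such a pair. Thus $u^\top S=0$ almost surely, and $u=0$ because $E_0SS^\top$ is nonsingular.

(ii) Suppose that (S2) fails. Then there are $(\theta_n,v_n)$ along a subsequence, with $d_n=\|\theta_n-\theta_0\|+|v_n-1|>0$, for which the left side is $o(\min\{1,d_n\})$ for suitable $h$. Taking the difference between $x$ and $x'$ removes $h$. Along a further subsequence, for almost every $(x,x')$,
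$$
\sum_j\Big|v_n\{\phi_{\theta_n,j}(x)-\phi_{\theta_n,j}(x')\}-\{\phi_j(x)-\phi_j(x')\}\Big|=o(\min\{1,d_n\}). \tag{S3}
$$
We may assume that either $d_n\to0$ or $\inf d_n>0$.

First, let $d_n\to0$. We may assume that $(\theta_n-\theta_0,v_n-1)/d_n\to u\ne0$. The map $(\theta,v)\mapsto v\phi_\theta(\cdot\mid x)$ is differentiable in $L^1$, and every bounded interval is a limit of unions of cells. Dividing (S3) by $d_n$ shows that $\phi(y\mid x)u^\top S(x,y)-\phi(y\mid x')u^\top S(x',y)$ integrates to zero over every bounded interval. This contradicts (i).

Next, let $\inf d_n>0$. Fix a pair satisfying (S3) with $m=x^\top\beta_0<m'=x'^\top\beta_0$. Put $m_n=x^\top\beta_n$ and $m_n'=x'^\top\beta_n$, and define
$$
g_n(t)=v_n\int_{m_n}^{m_n'}\mathrm N(t\mid z,\sigma_n^2)\,dz,\qquad g(t)=\int_m^{m'}\mathrm N(t\mid z,\sigma_0^2)\,dz .
$$
Summing over the cells to the left of $t$ in (S3) shows that $g_n-g\to0$ uniformly over the endpoints of the cells. Since $g>0$, eventually $v_n>0$ and $\Delta_n=m_n'-m_n>0$. Then $g_n$ is $v_n\Delta_n$ times the convolution of a uniform and a normal density, so it is log-concave.

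The endpoints become dense in $\mathbb R$. Bounding $\log g_n$ below by its chords and above by their extensions gives $g_n\to g$ pointwise, together with a uniform bound $g_n(t)\le Ce^{-|t|/C}$. Hence all moments converge. The total mass of $g_n$, and the mean, variance and fourth cumulant of its normalization, are
$$
v_n\Delta_n,\qquad (m_n+m_n')/2,\qquad\sigma_n^2+\Delta_n^2/12,\qquad-\Delta_n^4/120 .
$$
It follows that $\Delta_n\to m'-m$, $v_n\to1$, $\sigma_n\to\sigma_0$, $m_n\to m$ and $m_n'\to m'$. Thus $x^\top\beta_n\to x^\top\beta_0$ for almost every $x$, and $\beta_n\to\beta_0$ by (A1). This contradicts $\inf d_n>0$.

For the last claim, apply (S2) to $(\theta,v)=(\theta_0,1)+\varepsilon u$ and $\varepsilon h$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

Taking $v=w/w^*$ in (S2) gives
$$
\|q_\eta-q^*\|_1\ge c\,w^*\min\{1,\|\theta-\theta_0\|+|w-w^*|\}. \tag{S4}
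$$
Also, $\sum_j|\mu_j-\mu_j^*|\le\|q_\eta-q^*\|_1+|w-w^*|+C\|\theta-\theta_0\|$. Therefore, when $\liminf\alpha>0$,
$$
\|q_\eta-q^*\|_1\ge c\min\{1,\|\eta-\eta^*\|\}. \tag{S5}
$$

The second lemma adapts the arguments of Wong and Shen (1995) and Ghosal et al. (2000) to deterministic outliers and imaginary observations.

**Lemma 2.** *Let $\varepsilon_n^2=J\log n/n$. There is a constant $D$ such that $\Pi(\|q_\eta-q^*\|_1>D\varepsilon_n\mid\boldsymbol y)\to0$ in probability for every sequence of configurations.*

*Proof.* For positive $g$, let $\ell_n(g)=\sum_{i,j}(N_{ij}+\lambda)\log\{g_j(x_i)/q_j^*(x_i)\}$. The posterior is proportional to $e^{\ell_n(q_\eta)}\Pi_0(d\eta)$, where $\Pi_0$ is the product of $\pi$ and the uniform distribution on the simplex.

We use independence and the arithmetic–geometric mean inequality over $i$, and then the weighted form of that inequality with weights $1,\lambda,\dots,\lambda$. This gives
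$$
\mathbb E\prod_{i,j}g_j(x_i)^{N_{ij}+\lambda}\le\Big[E\Big\{\sum_j(\alpha\phi_j+\nu_n(B_j))g_j\prod_lg_l^\lambda\Big\}\Big]^n\le\Big[E\Big(\sum_jq_j^*g_j\Big)^{1+\delta}\Big]^n .
$$
Apply this to $q_\eta/q^*$ and, together with Jensen's inequality, to $(g/q^*)^{1/(2+2\delta)}$. We obtain
$$
\mathbb Ee^{\ell_n(q_\eta)}\le1,\qquad\mathbb Ee^{\ell_n(g)/(2+2\delta)}\le\Big(E\sum_j\sqrt{g_jq_j^*}\Big)^n. \tag{S6}
$$

To bound the normalizing constant, consider the set on which $\|\theta-\theta_0\|\le n^{-2}$ and $(w,\mu)$ lies in the simplex shrunk toward $(w^*,\mu^*)$ by the factor $n^{-2}$. Its $\Pi_0$-probability is at least $cn^{-2(p+1)-2J}$. On this set, $q_{\eta,j}\ge\lambda/4$ and $|q_{\eta,j}-q_j^*|\le Cn^{-2}\|x\|$. Hence $|\ell_n(q_\eta)|\le C\lambda^{-1}n^{-2}\sum_i\|x_i\|=o_P(1)$. With probability tending to one, the normalizing constant therefore exceeds $e^{-C_1J\log n}$ for a constant $C_1$.

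Let $\Theta_n=\{\|\beta\|\le T,\ T^{-1}\le\sigma\le T\}$, where $\rho\log T=(C_1+1)J\log n$. By (A2) and (S6), the integral of $e^{\ell_n(q_\eta)}$ over $\theta\notin\Theta_n$ has expectation at most $CT^{-\rho}$. The posterior probability of this region thus tends to zero.

On $\Theta_n$, we have $|\phi_{\theta,j}(x)-\phi_{\theta',j}(x)|\le CT\|x\|\|\theta-\theta'\|$. The set $U=\{\eta:\theta\in\Theta_n,\ \|q_\eta-q^*\|_1>D\varepsilon_n\}$ can therefore be split into at most $e^{C_2J\log n}$ pieces, with $C_2$ independent of $D$, such that each piece contains a point $\eta'$ with
$$
q_{\eta,j}(x)\le g_j(x):=q_{\eta',j}(x)+n^{-4}\|x\|
$$
throughout the piece. The Hellinger affinity of two densities is at most one minus an eighth of their squared $L^1$ distance. Hence
$$
E\sum_j\sqrt{g_jq_j^*}\le1-D^2\varepsilon_n^2/8+n^{-2}\sqrt{JE\|x\|}.
$$
By (S6), Markov's inequality and a union bound, $\sup_U\ell_n(q_\eta)\le-D^2J\log n/8$ outside an event of probability at most $\exp\{1+(C_2-D^2/16)J\log n\}$. It suffices to take $D^2>16\max\{C_1,C_2\}$. ∎

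Next, we define discrete versions of the quantities in Section 2. Let
$$
\Psi_{n,j}(x)=\frac{S_j(x)-h_j}{\phi_j(x)+\gamma_j},\qquad M_{n,j}=E\{(\phi_j+\gamma_j)\Psi_{n,j}\Psi_{n,j}^\top\},\qquad M_n=\sum_jM_{n,j},
$$
where the constant vector $h_j$ is determined by $E\Psi_{n,j}=0$. Put $V_n=AM_n^{-1}A^\top$ and $\psi_{n,j}=AM_n^{-1}\Psi_{n,j}$. Set $\psi_n(x,y)=\psi_{n,j}(x)$ for $y\in B_j$, and let $\Gamma(y)=E(\phi SS^\top)$.

**Lemma 3.** *Suppose that $\liminf\alpha>0$.*

*(i) For large $n$, we have $M_{n,j}\le\int_{B_j}\Gamma$, $cI\le M_n\le CI$ and $\|\psi_{n,j}(x)\|\le C\lambda^{-2}\|x\|$. Moreover, $E\psi_{n,j}=0$, $E_0\psi_n=0$, and*
$$
V_n=E_0\psi_n\psi_n^\top+\sum_j\gamma_jE\psi_{n,j}\psi_{n,j}^\top. \tag{S7}
$$

*(ii) With $\hat\theta_n=\theta_0+k^{-1}\sum_{i=1}^n\psi_n(x_i,y_i)$, we have $\Pi_{\boldsymbol y}\approx\mathrm N(\hat\theta_n,V_n/k)$.*

*Proof.* (i) The number $u^\top h_j$ minimizes $E\{(u^\top S_j-h)^2/(\phi_j+\gamma_j)\}$ over $h$. Comparing with $h=0$ and using the Cauchy–Schwarz inequality gives the upper bounds on $M_{n,j}$ and $M_n$. Since $\sum_j(\phi_j+\gamma_j)=1/w^*$, the same inequality and Lemma 1 give
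$$
u^\top M_nu\ge w^*\Big(E\sum_j|u^\top S_j-u^\top h_j|\Big)^2\ge c\|u\|^2 .
$$
The bound on $\psi_{n,j}$ follows from $\|S_j\|\le C\|x\|$ and $\|h_j\|\le C/\lambda$. Next, $E\sum_j\Psi_{n,j}S_j^\top=M_n$, and the last coordinate of $S_j$ is $\phi_j$. So $E_0\psi_n$ is the last column of $A$, which is zero. The remaining claims follow from the definitions.

(ii) By Lemma 2 and (S5), the posterior concentrates on the ball $\|\eta-\eta^*\|\le n^{-2/5}$. For large $n$, this ball lies inside the parameter space, and $q_{\eta,j}\ge\lambda/4$ on it. There, the partial derivatives of $\log q_{\eta,j}(x)$ of order $r\le3$ are bounded by $C\lambda^{-r}\|x\|^r$.

Let $\xi_j=\nabla_\eta\log q_{\eta,j}|_{\eta^*}$ and $\langle g,g'\rangle=E\sum_j(\phi_j+\gamma_j)g_jg_j'$. Put
$$
Z_n=\sum_{i,j}(N_{ij}+\lambda)\xi_j(x_i),\qquad\mathcal I_n=k\langle\xi,\xi^\top\rangle .
$$
By (S1) and $\sum_jq_{\eta,j}=1$, the vector $Z_n$ has mean zero, and the Hessian of $\ell_n(q_\eta)$ at $\eta^*$ has mean $-\mathcal I_n$. The dimension of $\eta$ is $n^{o(1)}$ and $E\|x\|^4<\infty$. By Chebyshev's inequality, both $\|Z_n\|$ and the deviation of the Hessian from its mean are $O_P(n^{1/2+o(1)})$. Taylor's theorem gives, uniformly over $\|t\|\le n^{-2/5}$,
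$$
\ell_n(q_{\eta^*+t})=t^\top Z_n-\tfrac12t^\top\mathcal I_nt+O_P(n^{-3/10+o(1)}+n^{-1/5+o(1)}). \tag{S8}
$$

By the Cauchy–Schwarz inequality and (S5) with $\eta\to\eta^*$,
$$
t^\top\mathcal I_nt\ge n\,\big\|t^\top\nabla_\eta q_\eta|_{\eta^*}\big\|_1^2\ge cn\|t\|^2 .
$$
Hence $\mathrm N(\eta^*+\mathcal I_n^{-1}Z_n,\mathcal I_n^{-1})$ also concentrates on the ball. By (S8) and the continuity of $\pi$, its total variation distance from the posterior of $\eta$ tends to zero in probability.

It remains to find the marginal for $\theta$. Let $r$ be the residual of the scores $\xi_\theta$ after projection, under $\langle\cdot,\cdot\rangle$, on the scores $\xi_\mu$. By block inversion, the marginal has covariance $\langle r,r^\top\rangle^{-1}/k$ and mean
$$
\theta_0+k^{-1}\langle r,r^\top\rangle^{-1}\sum_{i,j}(N_{ij}+\lambda)r_j(x_i).
$$
The score for $\mu_l$ is $\{1(j=l)-\phi_j\}/q_j^*$, and all scores are orthogonal to constants. Together with the constants, the scores for $\mu$ span the same space as
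$$
g^{(0)}_j=\frac{\phi_j}{\phi_j+\gamma_j},\qquad g_j^{(l)}=\frac{1(j=l)}{\phi_j+\gamma_j},\quad l=1,\dots,J.
$$
So $r$ is also the residual of $\xi_\theta$ on $g^{(0)},\dots,g^{(J)}$. Now $(\xi_{\theta,j}^\top,g_j^{(0)})^\top=S_j/(\phi_j+\gamma_j)$, and its residual on $g^{(1)},\dots,g^{(J)}$ is $\Psi_{n,j}$. A second block inversion gives $\langle r,r^\top\rangle^{-1}=V_n$ and $V_nr_j=\psi_{n,j}$.

The mean therefore differs from $\hat\theta_n$ by $k^{-1}\lambda\sum_{i,j}\psi_{n,j}(x_i)$. This is a sum of centered terms that are independent over $i$. By $\lambda/\alpha\le\gamma_j$ and (S7),
$$
\mathbb E\Big\|k^{-1/2}\lambda\sum_{i,j}\psi_{n,j}(x_i)\Big\|^2\le\frac{\lambda^2J}{\alpha}\sum_jE\|\psi_{n,j}\|^2\le\delta\,\mathrm{tr}V_n\to0 .
$$
The difference is $o_P(k^{-1/2})$, which completes the proof. ∎

The last lemma lets the cells shrink. For $y$ in a bounded cell $B_j$, put $t_n(y)=\gamma_j/|B_j|$ and $\lambda_n(y)=\lambda/(\alpha|B_j|)$. Set both to zero on the unbounded cells.

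**Lemma 4.** *Suppose that $\liminf\alpha>0$.*

*(i) If $t_n\to\gamma<\infty$ almost everywhere, then $M_n\to M(\gamma)$, and $\psi_n(x,y)\to AM(\gamma)^{-1}\Psi(x,y,\gamma(y))$ almost everywhere.*

*(ii) For every sequence of configurations, $(\lambda/\alpha)\sum_jE\|\psi_{n,j}\|^2\to0$.*

*Proof.* Fix $y$, let $B_j$ be its cell, and let a bar denote the average over that cell. Write $t_n=t_n(y)$ and
$$
H_n=\Big(E\frac1{\bar\phi+t_n}\Big)^{-1},\qquad b_n=E\frac{\overline{\phi S}}{\bar\phi+t_n}.
$$
Then
$$
\Psi_{n,j}=\frac{\overline{\phi S}-H_nb_n}{\bar\phi+t_n},\qquad W_n(y):=\frac{M_{n,j}}{|B_j|}=E\frac{\overline{\phi S}\;\overline{\phi S}^{\top}}{\bar\phi+t_n}-H_nb_nb_n^\top .
$$

Suppose that $t_n\to t<\infty$ along some subsequence. We have $\bar\phi\to\phi$, $\overline{\phi S}\to\phi S$, $\bar\phi\le C$ and $\|\overline{\phi S}\|\le C_y\|x\|^2\bar\phi$. By dominated convergence, $b_n$ and the first term of $W_n$ converge to their counterparts at $(y,t)$. The same holds for $H_n$ if $t>0$.

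If $t=0$, Fatou's lemma gives $\limsup H_n\le H(y)$, and Jensen's inequality gives $1/H_n\le\overline{1/H}$. The function $1/H=E(1/\phi)$ is convex in $y$, so it is continuous in the interior of the interval on which it is finite. Hence $H_n\to H(y)$ unless $y$ is an endpoint of that interval. Apart from at most two values of $y$, we conclude that
$$
t_n\to t<\infty\quad\Longrightarrow\quad\Psi_{n,j}(x)\to\Psi(x,y,t)\ \text{ and }\ W_n(y)\to W(y,t). \tag{S9}
$$

By Lemma 3(i), $W_n\le\bar\Gamma$, which is uniformly bounded on the cells that meet $[-R,R]$. The other cells contribute at most $\int_{|y|>R}\Gamma$ to $M_n$, and this tends to zero as $R\to\infty$. Dominated convergence now proves (i).

For (ii), we may replace $\psi_{n,j}$ by $\Psi_{n,j}$. The $j$th term is then at most $\mathrm{tr}\,M_{n,j}$. By the same domination, it suffices to show that every subsequence has a further subsequence along which $\lambda_n(y)E\|\Psi_{n,j}\|^2\to0$ for almost every $y$. Since $\int\lambda_n\le\delta/\alpha\to0$, we may assume that $\lambda_n\to0$ almost everywhere.

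Fix such a $y$ for which (S9) holds. Along indices where $t_n$ is bounded away from zero,
$$
\lambda_nE\|\Psi_{n,j}\|^2\le(\lambda_n/t_n)\,\mathrm{tr}\,W_n(y)\to0 .
$$
Along indices where $t_n\to0$,
$$
\lambda_nE\|\Psi_{n,j}\|^2\le t_nE\|\Psi_{n,j}\|^2=\mathrm{tr}\,W_n(y)-E(\bar\phi\,\|\Psi_{n,j}\|^2).
$$
By (S9) and Fatou's lemma, the upper limit of the right side is at most $\mathrm{tr}\,W(y,0)-E\{\phi\|\Psi(x,y,0)\|^2\}=0$. ∎

## S2. Proof of Theorem 1

It suffices to argue along subsequences, so we may assume that $\nu_n$ converges vaguely to a singular measure $\nu$. Fix $R,\varepsilon>0$. Choose a compact set $Y\subset[-R,R]$ with $\nu(Y)=0$ and Lebesgue measure above $2R-\varepsilon$, and let $Y_r$ be its closed $r$-neighborhood. For large $n$, the cells that meet $Y$ lie in $Y_r$. Hence
$$
\limsup_n\int_Yt_n(y)\,dy\le\limsup_n\frac{\nu_n(Y_r)+\delta}{\alpha}\le C\nu(Y_r),
$$
and the right side tends to zero as $r\downarrow0$. Thus $t_n\to0$ in measure on bounded sets, and almost everywhere along a further subsequence.

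By Lemma 4(i), $V_n\to V_*$ and $\psi_n\to\psi_*$ almost everywhere. The trace of (S7) gives
$$
E_0\|\psi_n\|^2+\sum_j\gamma_jE\|\psi_{n,j}\|^2\to\mathrm{tr}V_*=E_0\|\psi_*\|^2 .
$$
By Fatou's lemma, $\liminf E_0\|\psi_n\|^2\ge E_0\|\psi_*\|^2$. So the sum over $j$ tends to zero, and $E_0\|\psi_n\|^2\to E_0\|\psi_*\|^2$. Almost everywhere convergence and convergence of the norms imply $E_0\|\psi_n-\psi_*\|^2\to0$.

By Lemma 3(i), each $\psi_n(x_i,y_i)$ is centered, whether or not $i$ is an outlier. Independence therefore gives
$$
\frac1k\,\mathbb E\Big\|\sum_{i=1}^n\psi_n(x_i,y_i)-\sum_{i\in\mathcal K}\psi_*(x_i,y_i)\Big\|^2=E_0\|\psi_n-\psi_*\|^2+\sum_j\frac{\nu_n(B_j)}\alpha E\|\psi_{n,j}\|^2\to0 .
$$
By Lemma 3(ii), $\Pi_{\boldsymbol y}\approx\mathrm N_{\mathcal K}(\psi_*,V_*)$.

Condition (A3) also holds with $k$ in place of $n$. The same argument, applied to the clean rows alone, gives $\Pi_{\mathcal K}\approx\mathrm N_{\mathcal K}(\psi_*,V_*)$. Under (3), this normal distribution is $\mathrm N_{\mathcal K}(V_{\rm or}\dot\ell,V_{\rm or})\approx\Pi_{\rm or}$. ∎

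## S3. Proof of Theorem 2

Let $T_n$ be the coordinatewise median of $Q_n$. Whenever $Q_n\approx\mathrm N_{\mathcal K}(\psi,V)$ and $k/n$ is bounded away from zero,
$$
T_n=\theta_0+\frac1k\sum_{i\in\mathcal K}\psi(x_i,y_i)+o_P(n^{-1/2}). \tag{S10}
$$

(i) Since (S10) holds along every sequence with $|\mathcal L|\le\sqrt n$, it holds uniformly over such configurations. Let $h$ be a probability density with $E_0(h/\phi)^2=\int h^2/H<\infty$. Let $P_n$ be the law of the sample under random contamination with $s=1/(2\sqrt n)$ and density $h$. Then $|\mathcal L|/\sqrt n\to1/2$ in probability, so (S10) holds under $P_n$.

The likelihood ratio of $P_n$ to the clean law has second moment
$$
\Big\{1+\frac1{4n}\Big(\int\frac{h^2}H-1\Big)\Big\}^n=O(1).
$$
Thus $P_n$ is contiguous to the clean law. Consequently, the expansion (S10) for $\mathcal L=\emptyset$, in which the sum runs over all $n$ observations, also holds under $P_n$. Subtracting the two expansions gives
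$$
n^{-1/2}\sum_{i\in\mathcal L}\psi(x_i,y_i)=o_P(1).
$$
By the law of large numbers, the left side converges to $\frac12E\int\psi h\,dy$. Hence
$$
E_0(\psi h/\phi)=0. \tag{S11}
$$

By (5) and $M(0)\ge0$, we have $\int H\|b\|^2<\infty$. Also, $\int H\le\int E\phi=1$. After normalization, (S11) therefore applies to each nonzero positive or negative part of a coordinate of $Hb$. This gives $E_0(\psi Hb^\top/\phi)=0$, and so
$$
E_0\{\psi\,\Psi(\cdot,\cdot,0)^\top\}=E_0\psi S^\top=A.
$$
It follows that $E_0\psi\psi_*^\top=V_*$ and
$$
E_0\psi\psi^\top=V_*+E_0(\psi-\psi_*)(\psi-\psi_*)^\top .
$$
This proves the variance bound and the case of equality.

If $\psi=V_{\rm or}\dot\ell$, the identity $E_0(\psi Hb^\top/\phi)=0$ implies $\int H(y)\|E\dot\ell(x,y)\|^2dy=0$. Let $e_1$ be the first unit vector of $\mathbb R^p$. The inner product of $E\dot\ell(x,y)$ with $(ye_1-\beta_0,0)$ is $E(y-x^\top\beta_0)^2/\sigma_0^2>0$. So $E\dot\ell(x,y)$ never vanishes, and $H=0$ almost everywhere. This is (3).

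(ii) Let $\gamma=sF'/(1-s)$. Given the data, the events $\{i\in\mathcal K\}$ are independent with probabilities $\omega(x_i,y_i)$. Here $\omega=0$ on a Lebesgue null set of responses carrying the singular part of $F$, and $\omega=\phi/(\phi+\gamma)$ elsewhere. Let $\mathcal K'$ be a copy of $\mathcal K$ that is conditionally independent of it given the data. By (S10),
$$
n^{-1/2}\sum_{i\in\mathcal K}\psi(x_i,y_i)=(1-s)\sqrt n(T_n-\theta_0)+o_P(1).
$$
The same holds for $\mathcal K'$, because $T_n$ depends only on the data. Therefore
$$
n^{-1/2}\sum_{i=1}^n\{1(i\in\mathcal K)-1(i\in\mathcal K')\}\,\psi(x_i,y_i)=o_P(1).
$$
The summands are independent, identically distributed and centered. Their expected squared norm is
$$
2(1-s)\,E_0\{\|\psi\|^2\gamma/(\phi+\gamma)\}<\infty.
$$
By the central limit theorem, this number must be zero. Hence $\psi=0$ almost everywhere on $\{\gamma>0\}$.

For $\psi=\psi_*$ or $\psi=V_{\rm or}\dot\ell$, the first coordinate of $\phi\psi$ has the form $\phi\,u^\top S-h(y)$ with $u\ne0$. By Lemma 1(i) and Fubini's theorem, it cannot vanish for almost every $x$ on a set of $y$ of positive measure. Thus $F'=0$ almost everywhere. ∎

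**Remark 1.** Suppose that the outliers may depend on the covariates. In the proof of (i), we can then replace $h$ by $\phi(1+g)$, for any $g(x,y)$ with $|g|\le1$ and $E_0(g\mid x)=0$. This gives $E_0\psi g=0$ for all such $g$, which contradicts $E_0\psi\dot\ell^\top=I$. In that setting, no procedure of the kind in Theorem 2 is robust to $\sqrt n$ outliers, in line with Rieder (1994).

## S4. Proof of Theorem 3

(i) Take $\hat\theta_n$ and $V_n$ from Lemma 3. The vector $\sqrt k(\hat\theta_n-\theta_0)$ is a sum of independent centered terms. By (S7) and Lemma 4(ii), its covariance is
$$
V_n-\frac\lambda\alpha\sum_jE\psi_{n,j}\psi_{n,j}^\top=V_n+o(1).
$$
By Lemma 3(i), the third absolute moments of the terms sum to $O(\lambda^{-6}n^{-1/2})=o(1)$. Lyapunov's theorem gives the normal limit. The coverage statement follows from this limit and Lemma 3(ii).

(ii) We have $\alpha\to1-s$ in probability and $\sum_j|\nu_n(B_j)-sF(B_j)|=O_P(\sqrt{J/n})$. Hence the $L^1$ distance between $t_n$ and the histogram with heights $sF(B_j)/\{(1-s)|B_j|\}$ tends to zero in probability. By Lebesgue's differentiation theorem, this histogram converges to $\gamma$ almost everywhere. Lemma 4(i), applied along subsequences, gives $V_n\to V(\gamma)$ in probability.

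Now let $F$ have a positive density, so that the conditional density of the responses is $(1-s)(\phi+\gamma)$. Write $u=(u_1^\top,u_2)^\top$ with $u_2\in\mathbb R$. Consider the submodels
$$
(1-s)\{(1+\varepsilon u_2)\phi_{\theta_0+\varepsilon u_1}+\gamma-\varepsilon h\},
$$
where $h/\gamma$ is bounded and $\int h=u_2$. The score at $\varepsilon=0$ is $(\phi u^\top S-h)/(\phi+\gamma)$, and the information is
$$
(1-s)\,E\int\frac{(\phi u^\top S-h)^2}{\phi+\gamma}\,dy .
$$
The efficient information in the direction $u_1$ is the infimum of this expression over $(u_2,h)$.

The constraint $\int h=u_2$ does not affect the infimum. Indeed, replacing $(u_2,h)$ by $(u_2-m,h+m\gamma)$ subtracts $m$ from the score, and the value of $m$ that centers the score enforces the constraint. The boundedness of $h/\gamma$ does not affect it either, by truncation. Minimizing over $h(y)$ for each $y$ gives $(1-s)u^\top M(\gamma)u$. Minimizing over $u_2$ then gives $(1-s)u_1^\top V(\gamma)^{-1}u_1$.

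(iii) The upper bound follows from Lemma 2, (S4) and $w^*\ge k/(2n)$.

For the lower bound, let each observation be clean with probability $a=2k_n/n\le1/2$, and let the outliers be standard Cauchy. Then $k\ge k_n$ with probability tending to one. Let $\theta_1$ be obtained from $\theta_0$ by adding $t=\min\{1,\sqrt n/k_n\}$ to the intercept. The chi-square divergence between the two laws of one observation is at most
$$
Ca^2E\int(\phi_{\theta_1}-\phi)^2(1+y^2)\,dy\le Ca^2t^2\,E\{1+(x^\top\beta_0)^2\}\le C/n .
$$
Hence the law of the sample under $\theta_1$ is contiguous to that under $\theta_0$. An estimator with error $o_P(t)$ under $\theta_0$ is then within $o_P(t)$ of $\theta_0$ under $\theta_1$ as well. Since $\|\theta_1-\theta_0\|=t$, its error under $\theta_1$ is not $o_P(t)$. ∎
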